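# The Exact Step Size Threshold in Iterative Regularization of Lipschitz Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the steps in the method $x_{n+1}=P_C(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n))$ may be. Here $A$ is a monotone $L_1$-Lipschitz operator in a Hilbert space, its variational inequality on $C$ is solvable, and $\varepsilon_n$ varies slowly and tends to zero, with $\sum\gamma_n\varepsilon_n=\infty$. For every closed convex set $C$ not contained in a line and every Lipschitz regularizer $B$, the critical value of $L_1^2\gamma_n/\varepsilon_n$ is the infimum, over all circles in $C$, of the flux of $B$ divided by the enclosed area. Below this value the iterates converge in norm if $B$ is strongly monotone. Even if $B$ is not monotone, bounded iterates cluster weakly only at solutions. Above this value, for steps tending to zero, we construct an operator $A$ for which both conclusions fail when the method is started at a sufficiently late index. The critical value can exceed the usual contraction bound by an arbitrarily large factor.

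## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, not contained in a line. Let $A:C\to H$ be monotone and $L_1$-Lipschitz, with $L_1>0$. We write $S$ for the solution set of the variational inequality problem (VIP)
$$x^*\in C,\qquad \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1.1}$$
Two standard facts will be used. The metric projection onto $C$ satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad\forall x\in H,\ y\in C,\tag{1.2}$$
and (1.1) has a dual form, due to Minty.

**Lemma 1.1** (cf. [2]). *A point $x^*\in C$ belongs to $S$ if and only if $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

Xu and Xu [1] regularize (1.1) by a general $L_2$-Lipschitz operator $B$ that is $\beta$-strongly monotone, so that $\langle Bx-By,x-y\rangle\ge\beta\|x-y\|^2$ with $\beta>0$. Their algorithm is
$$x_0\in C,\qquad x_{n+1}=P_C\bigl(x_n-\gamma_n(Ax_n+\varepsilon_nBx_n)\bigr),\tag{1.3}$$
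and its target is the unique point $\xi$ such that
$$\xi\in S,\qquad\langle B\xi,x-\xi\rangle\ge0\quad\forall x\in S.\tag{1.4}$$

**Theorem 1.2** ([1, Theorem 3.1]). *Let $S\ne\emptyset$, let $B:H\to H$ be as above, and let $\gamma_n,\varepsilon_n\in(0,1)$ satisfy $\varepsilon_n\to0$, $\sum\gamma_n\varepsilon_n=\infty$,*
$$\gamma_n<\frac{\beta\varepsilon_n}{(L_1+\varepsilon_nL_2)^2+\varepsilon_n^2/4},\tag{1.5}$$
$$|\gamma_n-\gamma_{n-1}|+|\gamma_n\varepsilon_n-\gamma_{n-1}\varepsilon_{n-1}|=o\bigl((\gamma_n\varepsilon_n)^2\bigr).\tag{1.6}$$
*Then $x_n\to\xi$ in norm.*

When $B$ is the identity or a translate of it, the method goes back to Bakushinskii and Polyak [3] and Bruck [4]. It has recently been studied under the name anchored gradient descent, and residual bounds of order $n^{-1/2}$ are now known [5–7]. The proof of Theorem 1.2, like these recent analyses, uses steps for which each map $P_C(I-\gamma_n(A+\varepsilon_nB))$ is a contraction. In general this confines $L_1^2\gamma_n/\varepsilon_n$ to values below $2\beta$.

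We show that the true limit is a different constant. Consider a circle $\Gamma=\{p+r\nu(\theta)\}\subset C$, where $r>0$, $\nu(\theta)=e_1\cos\theta+e_2\sin\theta$, and $e_1,e_2$ are orthonormal. For a Lipschitz operator $G:C\to H$, put
$$\phi(G,\Gamma)=\frac1{\pi r}\int_0^{2\pi}\langle G(p+r\nu(\theta)),\nu(\theta)\rangle\,d\theta,\qquad \sigma(G)=\inf_{\Gamma\subset C}\phi(G,\Gamma).\tag{1.7}$$
Thus $\phi$ is the outward flux of $G$ per unit of enclosed area. Suppose, for example, that $B$ is smooth on a convex body in $\mathbb R^d$, and that $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the symmetric part of its derivative. Then the best $\beta$ is $\inf_C\lambda_1$, whereas
$$\sigma(B)=\inf_C(\lambda_1+\lambda_2).\tag{1.8}$$

Our main results imply that, for each individual pair $(C,B)$, *the constant $\beta$ in (1.5) can be replaced by any number smaller than $\sigma(B)$, and by no larger number*. The convergence theorem also removes the regularity condition on $\gamma_n$ in (1.6). For a Lipschitz regularizer that is not monotone, the same threshold decides whether bounded iterates must cluster weakly only at solutions. We do not treat the borderline case, and we claim no rate of convergence.

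The proof replaces contraction of distances by contraction of areas. This idea, and the quantity $\lambda_1+\lambda_2$, come from the higher-dimensional Bendixson criteria of Smith [8] and Li and Muldowney [9] for smooth autonomous differential equations; see [10] for difference equations. In our setting the system is nonautonomous, constrained, nonsmooth and infinite-dimensional. Moreover, its discretization error has the same order as the contraction. The main task is to bound that error by the area itself, with the exact constant.

Section 2 develops the area inequalities and applies them to a fixed regularized equation. Section 3 proves the convergence theorem, and Section 4 gives the matching counterexample. Section 5 treats a constrained convex minimization problem.

## 2. Regularization

Subtracting the constant $Gp$ under the integral in (1.7) shows that $|\sigma(G)|\le2L$ when $G$ is $L$-Lipschitz. It also shows that $\sigma(A)\ge0$, and that $\sigma(B)\ge2\beta$ when $B$ is $\beta$-strongly monotone. Since $\phi$ is linear in $G$,
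$$\sigma(A+\varepsilon B)\ge\varepsilon\sigma(B),\qquad\varepsilon>0.\tag{2.1}$$
For $G$ of class $C^1$, the divergence theorem identifies $\phi(G,\Gamma)$ with the mean of $\langle G'e_1,e_1\rangle+\langle G'e_2,e_2\rangle$ over the disc bounded by $\Gamma$. This gives (1.8) and the following values.

*Example 2.1.* (a) Let $C=H$ and $Bx=x-(1-\beta)\langle x,e\rangle e$, where $\|e\|=1$ and $-1<\beta\le1$. Then $\sigma(B)=1+\beta>0$, although $B$ is not monotone for $\beta<0$.

If $H=\mathbb R^2$ and $A$ is rotation by a right angle, then $\|(I-\gamma(A+\varepsilon B))e\|^2=(1-\gamma\varepsilon\beta)^2+\gamma^2$. This exceeds $1$ whenever $\gamma/\varepsilon>2\beta$. So the steps that we allow need not even give nonexpansive maps.

(b) Let $C$ be the ball of radius $R$ about the origin, and let $Bx=x/\sqrt{1+\|x\|^2}$. Then $\beta=(1+R^2)^{-3/2}$ and $\sigma(B)=(2+R^2)\beta$.

The role of $\sigma$ is easiest to see for an equation with fixed parameters.

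**Theorem 2.2.** *Let $C=H$, let $F:H\to H$ be $L$-Lipschitz, and let $0<\gamma<\sigma(F)/L^2$. Then every bounded sequence with $x_{n+1}=x_n-\gamma Fx_n$ satisfies $\sum_n\|Fx_n\|^2<\infty$.*

By (2.1), this applies to $F=A+\varepsilon B$ when $\gamma<\varepsilon\sigma(B)/(L_1+\varepsilon L_2)^2$. That is the range of [1, Lemma 2.1] with $\sigma(B)$ in place of $2\beta$. The bound in Theorem 2.2 is sharp. Indeed, if $F$ is multiplication by $\zeta$ on $\mathbb C=\mathbb R^2$, with $\operatorname{Re}\zeta>0$, then $\sigma(F)=2\operatorname{Re}\zeta$, and $|1-\gamma\zeta|=1$ at $\gamma=\sigma(F)/|\zeta|^2$.

We prepare two lemmas, which are also the basis of Section 3. Write $\|f\wedge g\|=(\|f\|^2\|g\|^2-\langle f,g\rangle^2)^{1/2}$. Recall that a Lipschitz map from a plane domain into $H$ is Fréchet differentiable almost everywhere [11, Chapter 6].

A *loop* is a Lipschitz map $\ell:[0,b]\to C$ with $\ell(0)=\ell(b)$. A *filling* of $\ell$ is a Lipschitz map $u:[0,b]\times[0,1]\to C$ such that $u(0,s)=u(b,s)$ for all $s$, the map $u(\cdot,0)$ is constant, and $u(\cdot,1)=\ell$. Fillings exist because $C$ is convex. Define
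$$\operatorname{ar}(\ell)=\inf_u\iint\|u_r\wedge u_s\|\,dr\,ds,\tag{2.2}$$
where the infimum is over all fillings.

**Lemma 2.3.** *Let $G:C\to H$ be $L$-Lipschitz, and let $u$ be a Lipschitz map from a rectangle into $C$. At almost every point there is a linear map $Q:E\to H$, where $E$ is the range of $Du$, such that $D(G\circ u)=Q\,Du$ and $\|Q\|\le L$. If $E$ is two-dimensional, with orthonormal basis $e_1,e_2$, then*
$$\operatorname{tr}Q:=\langle Qe_1,e_1\rangle+\langle Qe_2,e_2\rangle\ge\sigma(G).\tag{2.3}$$

*Proof.* Take an interior point at which $u$ and $G\circ u$ are both differentiable. There $\|D(G\circ u)\zeta\|\le L\|Du\,\zeta\|$ for all $\zeta\in\mathbb R^2$, which defines $Q$.

Suppose $\dim E=2$. After an affine change of variables, the point is $0$ and $U=Du(0)$ is an isometry. Fix a triangle $\Delta\subset\mathbb R^2$ containing the disc of radius $2$ about $0$. Let $\Lambda_\delta$ be the affine map that agrees with $\zeta\mapsto(u(\delta\zeta)-u(0))/\delta$ at the vertices of $\Delta$. Then $\Lambda_\delta\to U$ as $\delta\downarrow0$, and $u(0)+\delta\Lambda_\delta(\Delta)\subset C$ by convexity.

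Orthonormalizing the linear part of $\Lambda_\delta$ gives an affine isometry $I_\delta$ with the same range, and $I_\delta\to U$. For small $\delta$ it maps the unit circle into $\Lambda_\delta(\Delta)$. Hence $\Gamma_\delta=\{u(0)+\delta I_\delta\nu:|\nu|=1\}$ is a circle in $C$.

Uniformly in $\nu$, we have $u(0)+\delta I_\delta\nu=u(\delta\nu)+o(\delta)$. The value of $G$ at this point is therefore $G(u(0))+\delta QU\nu+o(\delta)$. The constant term has zero flux, so $\phi(G,\Gamma_\delta)\to\operatorname{tr}Q$. This proves (2.3). □

**Lemma 2.4.** *Let $G:C\to H$ be $L$-Lipschitz, and let $\ell,\ell_0,\ell_1$ be loops on $[0,b]$.*

(a) *For every $\lambda>0$,*
$$\operatorname{ar}\bigl(P_C(I-\lambda G)\circ\ell\bigr)\le\bigl(1-\lambda\sigma(G)+\lambda^2L^2\bigr)\operatorname{ar}(\ell).$$

(b) *If $\sigma(G)\ge0$, then*
$$\Bigl|\int_0^b\langle G\ell,\ell'\rangle\Bigr|\le\sqrt{4L^2-\sigma(G)^2}\,\operatorname{ar}(\ell).$$

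(c) *With $e=\ell_1-\ell_0$,*
$$\operatorname{ar}(\ell_1)\le\operatorname{ar}(\ell_0)+\frac12\int_0^b\bigl(\|e\wedge\ell_0'\|+\|e\wedge\ell_1'\|\bigr).$$

*Proof.* Let $u$ fill $\ell$, and use the notation of Lemma 2.3.

(a) The map $P_C(I-\lambda G)\circ u$ fills the new loop. At almost every point where $\dim E\le1$, its area element vanishes. Where $\dim E=2$, composition with $I-\lambda G$ multiplies the area element by
$$\|(I-\lambda Q)e_1\wedge(I-\lambda Q)e_2\|\le\frac12\sum_{i=1}^2\|(I-\lambda Q)e_i\|^2\le1-\lambda\operatorname{tr}Q+\lambda^2L^2.$$
Composition with $P_C$ multiplies the derivative by a linear map of norm at most $1$, so it does not increase the area element. Now use (2.3).

(b) Put $f=G\circ u$. Green's formula extends to Lipschitz maps by mollification. The contributions of the sides $r=0$ and $r=b$ cancel, and that of $s=0$ vanishes. Thus
$$\int_0^b\langle G\ell,\ell'\rangle=\iint\bigl(\langle f_s,u_r\rangle-\langle f_r,u_s\rangle\bigr)\,dr\,ds.$$
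The integrand is zero where $\dim E\le1$. Elsewhere its modulus is $|k|\,\|u_r\wedge u_s\|$, with $k=\langle Qe_1,e_2\rangle-\langle Qe_2,e_1\rangle$. Since
$$k^2+(\operatorname{tr}Q)^2\le2\bigl(\|Qe_1\|^2+\|Qe_2\|^2\bigr)\le4L^2,$$
the assertion follows from (2.3).

(c) Append the homotopy $(1-s)\ell_0+s\ell_1$ to a filling of $\ell_0$. Its area element is at most $(1-s)\|e\wedge\ell_0'\|+s\|e\wedge\ell_1'\|$. □

*Proof of Theorem 2.2.* For a loop $\ell$, apply parts (a) and (c) with $\ell_0=\ell-\lambda F\ell$ and $\ell_1=\ell$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ gives
$$\sigma(F)\operatorname{ar}(\ell)\le\int\|F\ell\wedge\ell'\|.$$
Write $\sigma(F)=2L\sin\omega$ with $0<\omega\le\pi/2$. Combining the last inequality with part (b), we get
$$\int\Psi(F\ell,\ell')\ge0,\qquad\text{where }\Psi(f,d)=\sin\omega\,\langle f,d\rangle+\cos\omega\,\|f\wedge d\|.\tag{2.4}$$
The function $\Psi$ is subadditive in $f$, and $\Psi(f,d)\le\|f\|\|d\|$.

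Take for $\ell$ the closed polygon $x_0,x_1,\dots,x_n,x_0$. On the side with direction $d_j=-\gamma Fx_j$,
$$\Psi\bigl(F(x_j+td_j),d_j\bigr)\le\Bigl(Lt-\frac{\sin\omega}\gamma\Bigr)\|d_j\|^2,\qquad0\le t\le1.$$
Hence (2.4) yields
$$\frac{\gamma(\sigma(F)-\gamma L^2)}{2L}\sum_{j<n}\|Fx_j\|^2\le\|x_n-x_0\|\max_{x\in[x_0,x_n]}\|Fx\|,$$
and the right side is bounded in $n$. □

## 3. Iterative Method

We return to algorithm (1.3). The normal cone of $C$ at $x$ is denoted by $N_Cx$.

**Theorem 3.1.** *Suppose that*

(a) *$A$ is monotone and $L_1$-Lipschitz on $C$,*

(b) *$B$ is $L_2$-Lipschitz on $C$,*

(c) *$S\ne\emptyset$.*

*Let the positive parameters $\gamma_n,\varepsilon_n$ satisfy*

(i) $\limsup_{n\to\infty}L_1^2\gamma_n/\varepsilon_n<\sigma(B)$,

(ii) $\varepsilon_n\to0$,

(iii) $\sum_n\gamma_n\varepsilon_n=\infty$,

(iv) $|\varepsilon_{n+1}-\varepsilon_n|=o(\gamma_n\varepsilon_n)$.

*Then every sequence generated by (1.3) has the following properties.*

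(1) *If $\{x_n\}$ is bounded, then $\operatorname{dist}(0,Ax_n+N_Cx_n)\to0$, and every weak cluster point of $\{x_n\}$ lies in $S$.*

(2) *If $B$ is strongly monotone, then $\{x_n\}$ converges in norm to the solution $\xi$ of (1.4).*

We first fix notation. Put $\alpha_n=\gamma_n\varepsilon_n$ and $F_n=A+\varepsilon_nB$. After discarding finitely many terms, we may assume that there is $c>0$ with $cL_1^2<\sigma(B)$ such that, for all $n$,
$$\gamma_n\le c\varepsilon_n,\qquad \gamma_n,\varepsilon_n\le1,\qquad L_2\alpha_n\le\tfrac12,\qquad|\varepsilon_{n+1}-\varepsilon_n|\le\alpha_n.$$
If $B$ is strongly monotone, let $\beta>0$ be its modulus and put $p=\xi$. Otherwise put $\beta=-L_2$ and take any $p\in S$. In both cases $\langle Bx-By,x-y\rangle\ge\beta\|x-y\|^2$. Define
$$v_n=\frac{x_{n+1}-x_n}{\gamma_n},\qquad w_n=-v_n-F_nx_n,\qquad d_n=\langle w_n,v_n\rangle,$$
$$\rho_n=\|x_n-p\|,\qquad M_n=1+\rho_n+\|v_n\|.$$
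By (1.2),
$$\langle w_n,y-x_{n+1}\rangle\le0\quad\forall y\in C.\tag{3.1}$$
Taking $y=x_n$ shows that $d_n\ge0$.

Let $t_n=\sum_{j<n}\gamma_j$, which tends to infinity by (iii). For $t_n\le t<t_{n+1}$, set
$$x(t)=x_n+(t-t_n)v_n,\qquad v(t)=v_n,\qquad\varepsilon(t)=\varepsilon_n,\qquad M(t)=M_n,$$
and let $\tau(t)=\int_0^t\varepsilon$. Condition (iv) gives $|\log(\varepsilon_{n+1}/\varepsilon_n)|=o(\gamma_n)$. Hence, for every fixed $T$,
$$\sup_{0\le r\le T}\Bigl|\frac{\varepsilon(t+r)}{\varepsilon(t)}-1\Bigr|\to0\qquad(t\to\infty).\tag{3.2}$$

The letter $K$ denotes constants that depend only on $A,B,C,p$ and $c$. In particular, they do not depend on the window length $T$ used below. Terms $o(1)$ tend to zero as $t\to\infty$ with $T$ fixed.

**Lemma 3.2.** *For all $n$,*
$$(1+\beta\alpha_n)\rho_{n+1}^2\le\rho_n\rho_{n+1}+\alpha_n\bigl(K\|v_n\|\rho_{n+1}-\langle Bp,x_{n+1}-p\rangle\bigr),\tag{3.3}$$
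$$(1+\beta\alpha_n)\rho_{n+1}\le\rho_n+K\alpha_n(1+\|v_n\|).\tag{3.4}$$
*Moreover, uniformly for $t'\ge t$ with $\tau(t')-\tau(t)\le3$,*
$$M(t')\le KM(t),\qquad\|v(t')\|\le e^{K(\tau(t')-\tau(t))}\|v(t)\|+o(1)M(t),\tag{3.5}$$
$$\sum_{n:\ [t_n,t_{n+1})\cap[t,t']\ne\emptyset}d_n\le KM(t)^2.\tag{3.6}$$

*Proof.* Taking $y=p$ in (3.1) gives
$$\begin{aligned}\rho_{n+1}^2-\rho_n\rho_{n+1}&\le\langle x_{n+1}-x_n,x_{n+1}-p\rangle\\&\le-\gamma_n\langle F_nx_{n+1},x_{n+1}-p\rangle+(L_1+L_2)\gamma_n^2\|v_n\|\rho_{n+1}.\end{aligned}$$
Since $\langle Ax_{n+1},x_{n+1}-p\rangle\ge0$ and $\gamma_n^2\le c\alpha_n$, we obtain (3.3), and then (3.4).

Next put $g_n=v_n-(F_{n+1}x_{n+1}-F_nx_n)$, so that $v_{n+1}+w_{n+1}=g_n+w_n$. Take the inner product with $v_{n+1}$. By (3.1), $\langle w_n,v_{n+1}\rangle\le0$, and therefore
$$\|v_{n+1}\|^2+2d_{n+1}\le\|g_n\|^2.\tag{3.7}$$
Monotonicity of $A$ gives $\|v_n-(Ax_{n+1}-Ax_n)\|^2\le(1+L_1^2\gamma_n^2)\|v_n\|^2$. Also $\|Bx_{n+1}\|\le KM_n$. Consequently,
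$$\|g_n\|\le(1+K\alpha_n)\|v_n\|+K|\varepsilon_{n+1}-\varepsilon_n|M_n.\tag{3.8}$$

Inequalities (3.4), (3.7) and (3.8) imply $M_{n+1}\le(1+K\alpha_n)M_n$. The sum of the $\alpha_n$ over the steps that meet $[t,t']$ is at most $\tau(t')-\tau(t)+o(1)$, and never exceeds $5$. This proves the first part of (3.5). The second follows by iterating (3.7)–(3.8) and using (iv).

Finally, $2d_{n+1}\le\|v_n\|^2-\|v_{n+1}\|^2+K\alpha_nM_n^2$. Summing this bounds all the terms in (3.6) except the first, for which we use $d_n\le\|F_nx_n\|\|v_n\|\le KM_n^2$. □

For $T\ge1$, define a loop $\ell_t$ on $[0,T+1]$ as follows. On $[0,T]$ let $\ell_t(r)=x(t+r)$. On $[T,T+1]$ let it return affinely from $x(t+T)$ to $x(t)$. The area of this loop will serve as a Lyapunov function.

**Lemma 3.3.** *There are $\eta\in(0,1]$ and $q\in(0,1)$, independent of $T$, with the following property. Define $t^+$ by $\tau(t^+)=\tau(t)+\eta$. Then, for each $T\ge1$ and all sufficiently large $t$,*
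$$\int_t^{t+T}\|v\|^2\le2L_1\operatorname{ar}(\ell_t)+KM(t)^2,\tag{3.9}$$
$$\operatorname{ar}(\ell_{t^+})\le q\operatorname{ar}(\ell_t)+KM(t)^2.\tag{3.10}$$

*Proof.* For now let $\eta\in(0,1]$ be arbitrary; the constants $K$ will not depend on it. Write $M=M(t)$. For large $t$, Lemma 3.2 applies throughout $[t,t^++T]$. On this interval $\|x(\cdot)-p\|$, $\|Ax(\cdot)\|$, $\|Bx(\cdot)\|$ and $\|v(\cdot)\|$ are at most $KM$.

*Step 1: proof of (3.9).* Since $d_n\ge0$, we have $\|v_n\|^2\le-\langle F_nx_n,v_n\rangle$. On the $n$th step, $\|F_nx_n-Ax(\cdot)\|=o(1)M$. Thus
$$\int_t^{t+T}\|v\|^2\le-\int_0^T\langle A\ell_t,\ell_t'\rangle+o(1)M^2.$$
The integral of $\langle A\ell_t,\ell_t'\rangle$ over $[T,T+1]$ has modulus at most $KM^2$. Lemma 2.4(b), applied to $G=A$, now gives (3.9).

*Step 2: a map that contracts areas.* Put $h=t^+-t$ and $\lambda=h/N$, where $N$ is a large integer. For $0\le i<N$, let $\tilde\varepsilon_i$ be the mean of $\varepsilon$ over $[t+i\lambda,t+(i+1)\lambda]$. Then $\sum_i\lambda\tilde\varepsilon_i=\eta$. Define
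$$G_i=A+\tilde\varepsilon_iB,\qquad U_i=P_C(I-\lambda G_i),\qquad\Phi=U_{N-1}\circ\cdots\circ U_0.$$
The Lipschitz constant of $U_i$ is at most $(1+\lambda^2L_1^2)^{1/2}+\lambda\tilde\varepsilon_iL_2$. Together with (2.1) and Lemma 2.4(a), this gives
$$\operatorname{Lip}\Phi\le e^{L_2\eta+K\lambda h},\qquad\operatorname{ar}(\Phi\circ\ell_t)\le e^{-\sigma(B)\eta+K\lambda h}\operatorname{ar}(\ell_t).\tag{3.11}$$
We choose $N$ after $t$. Errors that vanish as $N\to\infty$ can therefore be included in $o(1)$.

*Step 3: comparison with the algorithm.* We claim that, uniformly for $r\in[0,T]$,
$$\|\Phi(x(t+r))-x(t^++r)\|\le\tfrac12cL_1\eta e^{K\eta}\|v(t+r)\|+o(1)M.\tag{3.12}$$
Our treatment of the projection follows the a posteriori error estimates of Nochetto, Savaré and Verdi [12].

For $0\le s\le h$, put $z(s)=x(t+r+s)$. Let $y_0=z(0)$ and $y_{i+1}=U_iy_i$, and let $y(s)$ be the piecewise affine path with $y(i\lambda)=y_i$. Put $e=y-z$. Since $\|y_{i+1}-y_i\|\le\lambda\|G_iy_i\|$ and the $G_i$ grow at most linearly, $y$ and $y'$ are bounded uniformly in $N$ and $r$ when $t$ and $T$ are fixed.

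Suppose $i\lambda<s<(i+1)\lambda$ and $t_n<t+r+s<t_{n+1}$. By (1.2), $\langle y'+G_iy_i,y_{i+1}-z\rangle\le0$. Hence
$$\langle y',e\rangle\le-\langle G_iy,e\rangle+O(\lambda).$$
By (3.1), $\langle w_n,e\rangle\le\langle w_n,x_{n+1}-z\rangle\le\gamma_nd_n$. Hence
$$-\langle z',e\rangle\le\langle F_nx_n,e\rangle+\gamma_nd_n.$$
Adding these inequalities and using the monotonicity of $A$, we get
$$\tfrac12(\|e\|^2)'\le L_2\tilde\varepsilon\,\|e\|^2+f\|e\|+g,$$
where $\tilde\varepsilon(s)=\tilde\varepsilon_i$, $f(s)=\|F_nx_n-G_iz(s)\|$, and $g(s)=\gamma_nd_n+O(\lambda)$ may be taken positive.

Let $W(s)=\|e(s)\|\exp(-L_2\int_0^s\tilde\varepsilon)$. Then $\frac12(W^2)'\le fW+g$, so the derivative of $(W(s)^2+2\int_s^hg)^{1/2}$ is at most $f$. As $e(0)=0$,
$$\|e(h)\|\le e^{L_2\eta}\Bigl(\int_0^hf+\Bigl(2\int_0^hg\Bigr)^{1/2}\Bigr).\tag{3.13}$$

By (3.6), $\int_0^hg\le\sum\gamma_n^2d_n+O(\lambda)=o(1)M^2$. Here and below, sums run over the steps that meet $[t+r,t^++r]$. Furthermore,
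$$f(s)\le(L_1+\varepsilon_nL_2)(t+r+s-t_n)\|v_n\|+KM\,|\varepsilon(t+r+s)-\tilde\varepsilon(s)|.\tag{3.14}$$
As $N\to\infty$, $\tilde\varepsilon$ tends to $\varepsilon(t+\cdot)$ in $L^1(0,h)$. By (3.2),
$$\int_0^h|\varepsilon(t+r+s)-\varepsilon(t+s)|\,ds=o(1).$$
So the last term of (3.14) has integral $o(1)M$. The same estimate shows that $\tau(t^++r)-\tau(t+r)=\eta+o(1)$, and thus $\sum\alpha_n\le\eta+o(1)$.

The integral of the first term of (3.14) is at most $\frac12(L_1+o(1))\sum\gamma_n^2\|v_n\|$. Since $\gamma_n^2\le c\alpha_n$, estimate (3.5) bounds this by
$$\tfrac12cL_1\eta e^{K\eta}\|v(t+r)\|+o(1)M.$$
Substitution into (3.13) proves (3.12).

*Step 4: proof of (3.10).* Apply Lemma 2.4(c) to the loops $\Phi\circ\ell_t$ and $\ell_{t^+}$. For $r\in[0,T]$, their distance is bounded by (3.12). By (3.5) and (3.11), both have speed at most $e^{K\eta}\|v(t+r)\|+o(1)M$ there. On $[T,T+1]$ both speeds, and hence also the distance, are at most $KM$. It follows that
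$$\operatorname{ar}(\ell_{t^+})\le\bigl(e^{-\sigma(B)\eta}+o(1)\bigr)\operatorname{ar}(\ell_t)+\tfrac12cL_1\eta e^{K\eta}\int_t^{t+T}\|v\|^2+KM^2.$$
Inserting (3.9) gives
$$\operatorname{ar}(\ell_{t^+})\le\bigl(e^{-\sigma(B)\eta}+cL_1^2\eta e^{K\eta}+o(1)\bigr)\operatorname{ar}(\ell_t)+KM^2.$$
Because $cL_1^2<\sigma(B)$, we can fix $\eta$ and $q$ so that $e^{-\sigma(B)\eta}+cL_1^2\eta e^{K\eta}<q<1$. □

*Proof of Theorem 3.1.* Define $s_k$ by $\tau(s_k)=k\eta$, and put $m_k=\sup_{t\le s_k}M(t)\ge1$. By (ii), $s_{k+1}-s_k\to\infty$.

Fix $T$. Since $m_k$ is nondecreasing, iteration of (3.10) gives $\operatorname{ar}(\ell_{s_k})\le o(1)+Km_k^2$. Then (3.9) shows that, for large $k$,
$$\int_{s_k}^{s_k+T}\|v\|^2\le Km_k^2.$$
So $\|v\|\le Km_k/\sqrt T$ at some point of $[s_k,s_k+T]$. By (3.5), for large $k$,
$$\|v(t)\|\le Km_k/\sqrt T\qquad\text{for all }t\in[s_{k+1},s_{k+2}].$$
As $T$ is arbitrary and $K$ does not depend on it, $\|v_n\|=o(\max_{j\le n}M_j)$.

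Let $R_n=1+\max_{j\le n}\rho_j$. We have $\max_{j\le n}\|v_j\|\le\frac12\max_{j\le n}M_j+O(1)$, and hence $\max_{j\le n}M_j\le2R_n+O(1)$. Therefore
$$\|v_n\|=o(R_n).\tag{3.15}$$

(1) If $\{x_n\}$ is bounded, then $v_n\to0$ by (3.15). Thus
$$Ax_{n+1}+w_n=-v_n+(Ax_{n+1}-Ax_n)-\varepsilon_nBx_n\to0,$$
and $w_n\in N_Cx_{n+1}$ by (3.1). For every $y\in C$,
$$\langle Ay,y-x_{n+1}\rangle\ge\langle Ax_{n+1}+w_n,y-x_{n+1}\rangle\to0.$$
Lemma 1.1 now shows that every weak cluster point lies in $S$.

(2) Let $\beta>0$. By (3.4) and (3.15), for large $n$,
$$\rho_{n+1}\le\max\{\rho_n,\ K(1+\|v_n\|)\}\le\max\{\rho_n,\ K+R_n/2\}.$$
Hence $\{R_n\}$ is bounded, and part (1) applies. In view of (1.4), the numbers $\delta_n=K\|v_n\|\rho_{n+1}-\langle B\xi,x_{n+1}-\xi\rangle$ satisfy $\limsup\delta_n\le0$. From (3.3),
$$(1+2\beta\alpha_n)\rho_{n+1}^2\le\rho_n^2+2\alpha_n\delta_n.$$
For any $\kappa>0$ we therefore have $\rho_{n+1}^2-\kappa\le(\rho_n^2-\kappa)/(1+2\beta\alpha_n)$ for all large $n$. By (iii), $\limsup\rho_n^2\le\kappa$. Thus $x_n\to\xi$ in norm. □

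*Remark 3.4.* The hypotheses of Theorem 1.2 imply those of Theorem 3.1. Condition (1.5) gives $L_1^2\gamma_n/\varepsilon_n<\beta<\sigma(B)$. Condition (1.6) gives $\alpha_{n+1}/\alpha_n\to1$ and
$$\gamma_n(\varepsilon_{n+1}-\varepsilon_n)=\alpha_{n+1}-\alpha_n-\varepsilon_{n+1}(\gamma_{n+1}-\gamma_n)=o(\alpha_n^2),$$
which implies (iv). Conditions (ii)–(iv) also allow $\gamma_n$ and $\varepsilon_n$ to be multiples of $(n+1)^{-1/2}$, which (1.6) excludes. Condition (iv) is the analogue of the one used by H.-K. Xu [13] for Halpern's iteration.

## 4. Counterexample

We now show that $\sigma(B)$ cannot be increased for any pair $(C,B)$.

**Theorem 4.1.** *Let $B:C\to H$ be Lipschitz, and let $L_1>0$ and $\kappa>\sigma(B)$. There are a monotone $L_1$-Lipschitz operator $A:H\to H$, for which (1.1) has exactly one solution, and a point $\bar x\in C$ with the following property.*

*Let the positive parameters satisfy (ii), (iv), $\gamma_n\to0$, and $L_1^2\gamma_n/\varepsilon_n\ge\kappa$ for all large $n$. Then, for every sufficiently large $m$, the iteration (1.3) started from $x_m=\bar x$ is bounded, and none of its weak cluster points solves (1.1).*

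*Proof. Step 1: the operator.* Choose a circle $\Gamma\subset C$ with $\phi(B,\Gamma)<\kappa$. Let $E$ be the two-dimensional subspace parallel to it, $P$ the orthogonal projection onto $E$, and $J$ rotation by a right angle in $E$.

The disc bounded by $\Gamma$ lies in $C$, and $\phi(B,\Gamma)$ is the mean divergence of the Lipschitz field $PB$ on this disc. So at some interior point of the disc, this field has a derivative $Q:E\to E$ with $\operatorname{tr}Q<\kappa$. Translate that point to $0$, and choose $R>0$ such that $\{y\in E:\|y\|\le R\}\subset C$.

Choose $\mu\in(0,L_1)$ and $\delta>0$ so small that $\omega=L_1-\mu$ satisfies
$$(\omega/L_1)^2\kappa\ge\operatorname{tr}Q+2\delta.\tag{4.1}$$
The polynomial
$$g(y)=2\langle B0,y\rangle+2\langle Qy,y\rangle-(\operatorname{tr}Q)\|y\|^2,\qquad y\in E,$$
is a sum of homogeneous harmonic polynomials of degrees $1$ and $2$. Integration in the polar angle therefore gives a polynomial $\chi$ on $E$ with
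$$\omega\langle\nabla\chi(y),Jy\rangle=g(y).\tag{4.2}$$
By differentiability, there is $\rho>0$ such that $4\rho L_1/\mu\le R$ and
$$2\langle By,y\rangle\le g(y)+(\operatorname{tr}Q+\delta)\|y\|^2\qquad\forall y\in D:=\{y\in E:\|y\|\le3\rho\}.\tag{4.3}$$
Take any $\bar x\in E$ with $\|\bar x\|=2\rho$, and define
$$A=\omega JP+\mu(I-P_D).\tag{4.4}$$

This operator is monotone and $L_1$-Lipschitz, and $A0=0$. If $x\in S$, then $0\ge\langle Ax,x\rangle\ge\mu\|x-P_Dx\|^2$, so $x\in D$. Since $C$ contains a neighborhood of $x$ in $E$, (1.1) forces $\omega Jx=0$. Thus $S=\{0\}$.

*Step 2: the iterates stay near $D$.* In the rest of the proof, $K$ is independent of $m$ and $n$, and $o(\cdot)$ refers to $m\to\infty$, uniformly in $n\ge m$. We keep the notation $\alpha_n,w_n$ of Section 3, and put $e_n=\operatorname{dist}(x_n,D)$.

Suppose $e_n\le\rho$, so that $\|x_n\|\le4\rho$. For large $m$, the point
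$$x_n-\gamma_nAx_n=(1-\gamma_n\mu)x_n+\gamma_n\mu\bigl(P_Dx_n-(\omega/\mu)JPx_n\bigr)$$
belongs to $C$, by the choice of $\rho$. Hence $\|w_n\|\le\varepsilon_n\|Bx_n\|\le K\varepsilon_n$, and
$$x_{n+1}=x_n-\gamma_nAx_n+O(\alpha_n).$$
The function $\frac12\operatorname{dist}(\cdot,D)^2$ has the $1$-Lipschitz gradient $I-P_D$, and $x-P_Dx$ is orthogonal to $JPx$. Consequently,
$$e_{n+1}^2\le(1-2\mu\gamma_n)e_n^2+K\gamma_n(\gamma_n+\varepsilon_n).$$
Since $e_m=0$, induction shows that, for large $m$,
$$\sup_{n\ge m}e_n^2\le K\sup_{n\ge m}(\gamma_n+\varepsilon_n)\le\rho^2.\tag{4.5}$$
In particular, the iterates are bounded and $e_n=o(1)$.

The points $P_Dx_{n+1}+\rho\nu$, with $\nu$ a unit vector of $E$, lie in $C$. Using them in (3.1) gives
$$\rho\|Pw_n\|\le\|w_n\|e_{n+1}=o(\varepsilon_n).\tag{4.6}$$

*Step 3: the iterates stay away from $0$.* Put $y_n=Px_n$, and suppose that $\rho\le\|y_n\|\le3\rho$. Then $P_Dx_n=y_n$. By (4.5) and (4.6),
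$$y_{n+1}=y_n-\gamma_n\omega Jy_n-\alpha_nPBy_n+o(\alpha_n).$$
By (4.1), $\omega^2\gamma_n^2\ge(\operatorname{tr}Q+2\delta)\alpha_n$. Together with (4.3), this yields
$$\begin{aligned}\|y_{n+1}\|^2-\|y_n\|^2&=\omega^2\gamma_n^2\|y_n\|^2-2\alpha_n\langle By_n,y_n\rangle+o(\alpha_n)\\&\ge\delta\rho^2\alpha_n-\alpha_ng(y_n)+o(\alpha_n).\end{aligned}$$
On the other hand, (4.2), (iv) and $\gamma_n\to0$ give
$$\varepsilon_{n+1}\chi(y_{n+1})-\varepsilon_n\chi(y_n)=-\alpha_ng(y_n)+o(\alpha_n).$$
For large $m$, the quantity $W_n=\|y_n\|^2-\varepsilon_n\chi(y_n)$ therefore satisfies
$$W_{n+1}\ge W_n\qquad\text{whenever }\rho\le\|y_n\|\le3\rho.\tag{4.7}$$

Take $m$ so large that also $|\varepsilon_n\chi(y_n)|\le\rho^2$ and $\|y_{n+1}-y_n\|\le\rho$ for all $n\ge m$. Then $W_m\ge3\rho^2$. Suppose $W_n\ge3\rho^2$, so that $\|y_n\|\ge\rho$. If $\|y_n\|\le3\rho$, then $W_{n+1}\ge3\rho^2$ by (4.7). Otherwise $\|y_{n+1}\|\ge2\rho$, and again $W_{n+1}\ge3\rho^2$.

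Thus $\|Px_n\|\ge\rho$ for all $n\ge m$. Since $P$ has finite rank, $0$ is not a weak cluster point. □

*Remark 4.2.* Let $B$ be Lipschitz and strongly monotone, and take
$$\varepsilon_n=(n+n_0)^{-a},\qquad\gamma_n=\kappa\varepsilon_n/L_1^2,\qquad0<a\le\tfrac12.$$
If $0<\kappa<\sigma(B)$, then (1.3) converges for every monotone $L_1$-Lipschitz $A$ with $S\ne\emptyset$, every $x_0\in C$ and every $n_0\ge1$. If $\kappa>\sigma(B)$, it fails for the operator (4.4), with $x_0=\bar x$ and any large integer $n_0$.

For $a<1/3$ these parameters also satisfy (1.6). So the constant $\beta$ in (1.5) cannot be replaced by a number greater than $\sigma(B)$, even when all the other hypotheses of Theorem 1.2 are kept.

## 5. Application

Let $D\subset H$ be a closed convex set with more than one point. Let $\varphi:H\to\mathbb R$ be convex, with an $L$-Lipschitz gradient, and let $a\in H\setminus\{0\}$ and $b\in\mathbb R$. We consider the problem
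$$\min\{\varphi(x):x\in D,\ \langle a,x\rangle\le b\}.\tag{5.1}$$
If only $P_D$ is easy to compute, one introduces a multiplier $y\ge0$ for the last constraint. Regularizing the multiplier with weight $\delta\in(0,1]$ leads to
$$\begin{aligned}x_{n+1}&=P_D\bigl(x_n-\gamma_n(\nabla\varphi(x_n)+y_na+\varepsilon_nx_n)\bigr),\\y_{n+1}&=\max\bigl\{0,\ y_n+\gamma_n(\langle a,x_n\rangle-b-\delta\varepsilon_ny_n)\bigr\}.\end{aligned}\tag{5.2}$$
A small weight is desirable, since a fixed point $(x,y)$ of the $n$th step violates the constraint by $\delta\varepsilon_ny$. Condition (1.5), however, makes the admissible steps proportional to $\delta$. Theorem 3.1 removes this loss.

**Theorem 5.1.** *Suppose that the Lagrangian $\varphi(x)+y(\langle a,x\rangle-b)$ has a saddle point in $D\times[0,\infty)$. Let the positive parameters satisfy (ii)–(iv) and*
$$\limsup_{n\to\infty}\,(L+\|a\|)^2\frac{\gamma_n}{\varepsilon_n}<1+\delta.$$
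*Then, for any $x_0\in D$ and $y_0\ge0$, the sequence $\{x_n\}$ in (5.2) converges in norm to the solution of (5.1) of least norm, and $\{y_n\}$ converges to the smallest Lagrange multiplier.*

*Proof.* On $C=D\times[0,\infty)\subset H\times\mathbb R$, take
$$A(x,y)=\bigl(\nabla\varphi(x)+ya,\ b-\langle a,x\rangle\bigr),\qquad B(x,y)=(x,\delta y).$$
Then (5.2) is (1.3), and $A$ is monotone and $(L+\|a\|)$-Lipschitz. The operator $B$ is strongly monotone, and $\sigma(B)\ge1+\delta$ by Example 2.1(a). The set $S$ consists of the saddle points, so it is the product of the solution set of (5.1) and the set of multipliers. Hence (1.4) selects the element of least norm in each factor, and Theorem 3.1(2) applies. □
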